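\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\onl}{\texttt{ONL}}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\sas}{\texttt{SAS}}
\newcommand{\reg}{\textsc{Reg}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\nX}{\mathsf{X}}
\newcommand{\nY}{\mathsf{Y}}
\newcommand{\nA}{\mathsf{A}}
\newcommand{\nB}{\mathsf{B}}

\title{Truth and Regret without Restarts:\\ Non-Clairvoyant Scheduling in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider with $m$ machines faces an adversarial sequence of jobs over $T$ time slots, and learns the length of a job only by running it. It wants to match the welfare of the best of $n$ posted-price FIFO mechanisms. Chawla, Devanur, Kulkarni and Niazadeh achieve this only after weakening the benchmark with random restarts. We show that in large markets the restarts can be removed if jobs cannot wait, and cannot be removed if they can.

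For jobs that must start on arrival, we give an efficient, universally truthful mechanism that competes with the unmodified benchmark, and more generally with any finite family of load-dependent pricing rules. With bounded lengths and $O(m)$ arrivals per slot, its regret is $\tilde O(m\sqrt T+m^{3/4}T)$, with only logarithmic dependence on $n$. The loss per machine per slot therefore vanishes polynomially in $m$ and $T$. Both terms are optimal up to logarithmic factors, already for prices that depend only on time.

If jobs may wait for a single slot, and lengths may be polylogarithmic, then no algorithm obtains more than a $1/n+\epsilon$ fraction of the benchmark, however large the market. Choosing one price at random and never changing it is then optimal.
\end{abstract}

\section{Introduction}

A cloud provider rents $m$ machines to jobs that arrive over $T$ time slots. A simple way to run this market is to post a price and serve the jobs that accept it in FIFO order. \citet{CDH17} show that greedy service at suitable posted prices gives nearly optimal welfare when demand comes from a known distribution and $m$ is large. Under adversarial demand, no online algorithm is constant competitive with the hindsight optimum \citep{CI98}. Following the approach of \citet{HR08}, \citet{CDKN17} therefore proposed competing, on every instance, with the best of $n$ given mechanisms. When jobs report their lengths, they do so truthfully with regret $O(m\sqrt{T\log n})$ for bounded values and deadlines.

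\paragraph{The benchmark without restarts.}
The problem is much harder in the \emph{non-clairvoyant} setting, where a length is revealed only when the job completes. The state of a FIFO mechanism depends on the lengths of all the jobs it has run. A provider who deviates from it once may never know that state again. \citet{CDKN17} show that starting FIFO one slot late can destroy nearly all of its welfare, and they prove a linear lower bound on regret in continuous time. They then change the benchmark, emptying each mechanism at random about once every $T^{1/3}$ slots, and obtain regret $\tilde O(mn^{1/3}T^{2/3})$ against it.

This leaves open whether one can compete with the mechanism that the provider would actually have run. General results on stateful benchmarks do not settle the question. The framework of \citet{ELNS20} reveals the transition function to the learner, even in its bandit version, and here the transitions are what is hidden. \citet{FKT17} do allow hidden states, and obtain average regret $O(\sqrt{nS}\log\log T/\log^{1/4}T)$ against $n$ policies with $S$ states each. Since FIFO has more than $m$ states, this is informative only when $T$ is exponential in $m$.

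\emph{In this paper we answer the question for large markets, the regime that motivates the benchmark. If jobs must start on arrival, a truthful mechanism competes with the unmodified benchmark at a polynomial rate. If jobs may wait for one slot, no algorithm improves on a random choice of price.}

More precisely, call a job \emph{impatient} if it must start on arrival. All the non-clairvoyant hard instances of \citet{CDKN17} consist of impatient jobs. For impatient jobs of bounded length, with at most $N\ge m$ arrivals per slot, Theorem~\ref{thm:upper} gives regret
\[
\tilde O\big(m\sqrt T+T\,m^{1/2}N^{1/4}\big).
\]
The benchmark prices may depend on time, on earlier reports and on the current load. If arrivals are unbounded, one can take $N=nm$. The first term is the clairvoyant rate. The second is linear in $T$, but for $N=O(m)$ it amounts to giving up about $m^{3/4}$ of the $m$ machines. Theorem~\ref{thm:lower} shows that both terms are necessary for all $64m\le N\le m^2$. That lower bound uses a family of time-dependent prices. We do not determine the exact rate for a fixed number of constant prices.

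\paragraph{Challenges.}
With many machines, the provider can run a sample of the jobs that each mechanism would run, and estimate how its state changes. The errors accumulate, however, and can eventually be as large as the state itself. The estimate also cannot be corrected, because the true state is never observed. So the provider has to hedge over all states of all mechanisms at once. It must do this within its capacity, and without letting a job profit from the way its report is used.

\paragraph{Our techniques.}
When jobs are impatient, a pricing mechanism arranges the jobs of each slot in a list, and with $k$ free machines it takes the first $k$. This is the stack description of interacting particles used by \citet{DF91}. If we mark each listed job by $1$ or $0$ according to whether it runs, the marks of the new jobs are the marks of the finishing jobs, \emph{sorted}. We replace the marks by real weights. Sorting never increases the relative entropy between the true marks and the weights, so multiplicative updates can be interleaved with the dynamics. We sample jobs with probabilities given by their weights, and sort an importance-weighted estimate of the finishing population.

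Interleaving mirror descent with a non-expansive map is due to \citet{HW15}, who assume that the map is known or lies in a given family. Our estimates are optimistically biased, as in \citet{ACFS02}, and we analyze them by an exponential moment bound like that of \citet{Neu15}. We keep weights away from zero as in \citet{HW98}.

\paragraph{Patience.}
With impatient jobs, FIFO behaves like a comparator circuit, which cannot copy a bit \citep{MS92}. One slot of patience supplies the missing copy gate. The adversary can then store a secret key in the state of each mechanism, and use job lengths to send it encrypted advice about future arrivals. The provider has enough machines to learn at most one key. This gives the ratio $1/n+\epsilon$ of Theorem~\ref{thm:patient}, for constant prices and polylogarithmic lengths.

\paragraph{Outline.}
Section~\ref{sec:impatient} presents the mechanism for impatient jobs. Section~\ref{sec:patient} proves the impossibility result for patient jobs. Section~\ref{sec:lower} reuses its tools to prove the matching lower bound for impatient jobs.

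\section{Model and definitions}

\subsection{The non-clairvoyant scheduling problem}

There are $m$ machines and $T$ slots. Job $j$ has an arrival slot $a_j$, a deadline $d_j\ge a_j$ by which it must start, a value $v_j\in[0,1]$ per unit of time, and a length $l_j\in\{1,\dots,\ell\}$. We assume $d_j+l_j-1\le T$. At most $N$ jobs arrive in a slot, where $N\ge m$. They arrive in a fixed order, so all jobs are totally ordered. The instance is chosen in advance.

A job started at $t$ occupies one machine in slots $t,\dots,t+l_j-1$, without preemption. An online algorithm receives the report $(a_j,d_j,v_j)$ on arrival, and learns $l_j$ only by completing the job. A job that starts in $[a_j,d_j]$ at price $p$ has utility $(v_j-p)l_j$. Service that starts later has no value, and a job cannot report an earlier arrival. A randomized mechanism is \emph{universally truthful} if truthful reporting is a dominant strategy for every outcome of its coins. It is \emph{prompt} if allocation and price are fixed on arrival.

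Let $W_t(\onl)$ be the sum of $v_j$ over the jobs that algorithm $\onl$ runs in slot $t$, and let $W(\onl)=\sum_tW_t(\onl)\le mT$. Given mechanisms $\alg_1,\dots,\alg_n$, each run from slot $1$ with no restarts, define
\[
\opt=\max_iW(\alg_i),\qquad \reg(\onl)=\sup_{\text{instances}}\big(\opt-\E[W(\onl)]\big).
\]
Our lower bounds hold for all randomized algorithms, truthful or not, even if they see all the reports of a slot before acting.

\subsection{Pricing mechanisms}

\emph{Posted-price FIFO} with price $p$ rejects the jobs with $v_j<p$ and queues the others. Whenever a machine is free, it starts the earliest queued job whose deadline has not passed. For impatient jobs ($d_j=a_j$) we allow a larger class.

\begin{definition}
A \emph{load-dependent pricing mechanism} considers jobs in order. It offers job $j$ a price $P_j(f)\in[0,\infty]$, where $f$ is the number of machines free at that moment, and starts $j$ if and only if $v_j\ge P_j(f)$. The function $P_j$ is determined by the slot and the earlier reports. It is non-increasing, and $P_j(0)=\infty$. The mechanism is a \emph{price schedule} if its offer for $f\ge1$ depends only on the slot.
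\end{definition}

On impatient jobs, posted-price FIFO is a constant price schedule.

\section{The impatient setting}
\label{sec:impatient}

\begin{theorem}\label{thm:upper}
Suppose that all jobs are impatient, and let $\alg_1,\dots,\alg_n$ be load-dependent pricing mechanisms. There is a prompt, universally truthful, non-clairvoyant mechanism $\sas$ with
\[
\reg(\sas)\le 22\Big(m\sqrt{\ell T(2+\ln n)}+T\,\ell^{3/4}m^{1/2}\big(N(1+\ln(nm))\big)^{1/4}\Big).
\]
It uses $\mathrm{poly}(n,m,N)$ operations and price evaluations per slot. The regret bound also holds with $nm$ in place of $N$, whatever the number of arrivals.
\end{theorem}

For $N=O(m)$, the regret is thus at most $\epsilon mT$ once $T$ exceeds $\ell/\epsilon^2$ and $m$ exceeds $\ell^3/\epsilon^4$ by suitable logarithmic factors. The market size needed does not grow with $T$. The proof takes up this section.

\subsection{Pricing mechanisms as lists}

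Fix one of the mechanisms. Let $J_t(k)$ be the set of jobs that it starts in slot $t$ if that slot begins with $k$ free machines. This set depends on reports but not on lengths.

\begin{lemma}\label{lem:list}
We have $J_t(0)=\emptyset$, and $J_t(k)$ consists of $J_t(k-1)$ and at most one more job. The least $k$ with $j\in J_t(k)$, taken to be $\infty$ if there is none, depends only on the reports up to and including that of $j$. It is a non-increasing, right-continuous step function of $v_j$.
\end{lemma}
\begin{proof}
Run the slot from $k-1$ and from $k$ free machines, side by side. While the second run has one more free machine, its offers are no higher, so it starts every job that the first run starts. If it ever starts an additional job, the two runs agree from then on. This proves the first claim. Let $f_j(k)$ be the number of machines free at $j$'s turn in the run from $k$. It depends only on earlier reports, and the least $k$ in question is $\min\{k:v_j\ge P_j(f_j(k))\}$.
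\end{proof}

For $i\in[n]$, $t\in[T]$ and $k\in[m]$ we create an \emph{entry} $x=(i,t,k)$. Its job is the element of $J_t(k)\setminus J_t(k-1)$ for $\alg_i$. If there is none, its job is a fresh \emph{dummy} of value $0$ and length $1$. A real job has at most one entry for each $i$, and it is \emph{listed} if it has some entry. An entry inherits the value $v_x$ and length $l_x$ of its job. It is \emph{live} in slots $t,\dots,t+l_x-1$ and \emph{ends at} $t+l_x$.

If $\alg_i$ begins slot $t$ with $k$ free machines, we say that it \emph{uses} the entries $(i,t,1),\dots,(i,t,k)$. The dummies among them stand for idle machines. Hence $\alg_i$ has exactly $m$ live used entries in every slot, and for $t>1$ the number $k$ equals the number of its used entries that end at $t$.

\subsection{The online mechanism}

We set
\[
L=1+\ln(nm),\quad \Gamma=\sqrt{\ell NL},\quad \beta=\frac{\Gamma}{N},\quad
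\eta=\sqrt{\frac{2+\ln n}{\ell T}+\frac{\Gamma}{\ell m}},\quad m'=me^{-3\eta\ell}.
\]
We will show that the regret is at most $22\eta\ell mT$, which implies the bound in Theorem~\ref{thm:upper}. If $\eta\ell>1/20$, rejecting every job achieves this. So assume $\eta\ell\le1/20$. Then
\begin{equation}\label{eq:params}
1\le\Gamma\le\eta^2\ell m\le\eta m/20,\qquad m'\ge0.8\,m,\qquad \eta m'\ge1.
\end{equation}

Each live entry $x$ has a \emph{weight} $q_x>0$ and a \emph{multiplicity} $c_x\ge0$. Its \emph{mass} is $c_xq_x$, and $Q$ denotes the total mass of the live entries.

\begin{definition}\label{def:sas}
The \emph{Sort-And-Sample} mechanism $\sas$ draws an independent uniform $\xi_j\in[0,1]$ for each job, and does the following in each slot $t$.
\smallskip\hrule\smallskip
\begin{enumerate}[itemsep=3pt,topsep=2pt,leftmargin=22pt]
\item \textbf{Sort.} If $t=1$, let $y_{i,k}=m'/(nm)$ for all $i,k$. Otherwise, for each $i$, take the entries of $\alg_i$ that end at $t$, and one extra item of weight $1/(nm)$ and multiplicity $m$. Lay these items along $[0,\infty)$ in order of decreasing weight, each on an interval as long as its multiplicity. Let $g_i(z)$ be the weight at point $z$, and let $y_{i,k}=\int_{k-1}^kg_i(z)\,dz$ for $k\in[m]$. In either case, discard the ended entries, and give entry $(i,t,k)$ weight $y_{i,k}$ and multiplicity $1$.
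\item \textbf{Cap.} For each listed job or dummy $j$ of this slot, let $y_j$ be the total weight of its entries and let $q_j=\min(1,y_j)$. Multiply the weights of its entries by $q_j/y_j$.
\item \textbf{Sample.} The slot is initially open. For each listed job $j$ in order, let $Z_j=\one[\xi_j\le q_j+\beta]$. Let $A_j=Z_j$ if the slot is open, and $A_j=0$ otherwise. Start $j$ if $A_j=1$, at a price equal to the least reported value for which it would have been started. Give its entries multiplicity $A_j/q_j$. Close the slot as soon as the sum of $A_j-q_j$ over its listed jobs so far exceeds $\eta m'-1$. Reject all unlisted jobs.
\item \textbf{Reward.} Multiply the weight of every live entry $x$ by $e^{\eta v_x}$.
\item \textbf{Normalize.} If $Q>m'$, multiply the weight of every live entry by $m'/Q$.
\end{enumerate}
\hrule
\end{definition}

By Lemma~\ref{lem:list}, steps 2 and 3 can be carried out job by job on arrival. In the analysis we think of all of step 2 as preceding step 3. Entries of multiplicity zero affect no decision and are kept only for the analysis. Every other entry belongs to a dummy or to a job that $\sas$ runs, so $\sas$ knows when it ends. The mechanism is therefore prompt and non-clairvoyant, and stores $O(nm)$ entries.

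\paragraph{Design choices.}
The weight of an entry can be read as our belief that the best mechanism uses it. Step 1 applies the dynamics of each mechanism to these beliefs. Step 2 prevents a job that appears on several lists from being counted more than once. In step 3 we sample with probability $q_j+\beta$ but divide by $q_j$. This tends to overcount the entries of small weight, so that the entries of the best mechanism are rarely undercounted by much. It also gives every started job mass exactly $1$, which lets step 5 enforce the capacity constraint.

\subsection{Feasibility and truthfulness}

\begin{lemma}\label{lem:feasible}
The following hold in every slot, for every outcome of the coins.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The factor applied in step 5 is at least $e^{-3\eta}$.
\item All weights are at most $e^{\eta\ell}$. After step 3, the entries of each job that $\sas$ is running have total mass between $e^{-3\eta(\ell-1)}$ and $e^{\eta(\ell-1)}$.
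\item $\sas$ runs at most $m$ jobs.
\end{enumerate}
\end{lemma}
\begin{proof}
Each slot ends with $Q\le m'$. The extra items have total mass $1$, so $Q\le m'+1$ after step 1. This also holds for $t=1$. Step 2 does not increase $Q$. Step 3 changes it by $\sum_j(A_j-q_j)$, which is at most $\eta m'$ by the closing rule. Thus $Q\le m'e^{2\eta}$ after step 3 and $Q\le m'e^{3\eta}$ after step 4. This proves (a).

A new entry has weight at most $1$ after step 2, and then goes through step 4 at most $\ell$ times. Step 1 only averages weights. The entries of a job have total mass $1$ when it starts, and steps 4 and 5 together multiply this by a factor in $[e^{-3\eta},e^\eta]$ per slot. This proves (b). Finally, the number of running jobs is at most $m'e^{2\eta}e^{3\eta(\ell-1)}\le m$.
\end{proof}

\begin{lemma}\label{lem:truth}
$\sas$ is universally truthful.
\end{lemma}
\begin{proof}
An impatient job gains nothing by reporting a later slot, and reported deadlines are ignored. Fix the coins and the other reports. The numbers $y_{i,k}$, and whether the slot is open at $j$'s turn, do not depend on $j$'s reported value $v$. The $y_{i,k}$ are positive and non-increasing in $k$. By Lemma~\ref{lem:list}, $y_j$ is therefore a non-decreasing, right-continuous step function of $v$, where $y_j=0$ means that $j$ is unlisted. The job starts if and only if the slot is open, $y_j>0$, and $\xi_j\le\min(1,y_j)+\beta$. The set of such $v$ is empty or an interval $[p,1]$, and the price is $p$. So the job faces a posted price that it cannot influence.
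\end{proof}

Suppose that jobs could also move back in the order within a slot. If the given mechanisms never lower their offers during a slot, as is the case for FIFO, this can only decrease $y_j$. A closed slot never reopens, so $\sas$ remains truthful.

\subsection{Welfare}

Fix the instance and a best mechanism $\alg_{i^*}$. Let $U$ be the current set of its $m$ live used entries, which changes in step 1. Our potential is
\[
\Psi=Q+\sum_{x\in U}\ln\frac1{q_x}.
\]
We first show that sorting increases $\Psi$ only through the extra items and the sampling error. For $t>1$, let $\D$ be the set of used entries of $\alg_{i^*}$ that end at $t$. With weights taken at the start of slot $t$, define
\[
\D(u)=\{x\in\D:q_x\ge e^{-u}\},\qquad \Delta_t=\max_{u\in\mathbb R}\sum_{x\in\D(u)}(1-c_x).
\]
Since $\D(u)$ is empty for very negative $u$, we have $\Delta_t\ge0$.

\begin{lemma}\label{lem:sort}
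For $t>1$, step 1 increases $\Psi$ by at most $1+L\Delta_t$.
\end{lemma}
\begin{proof}
The mass $Q$ increases by at most $1$. Let $k=|\D|$ and $g=g_{i^*}$. In $U$, the set $\D$ is replaced by the entries $(i^*,t,1),\dots,(i^*,t,k)$.

The items of weight at least $e^{-u}$ cover an initial segment of length at least $\sum_{x\in\D(u)}c_x\ge|\D(u)|-\Delta_t$. So the set $\{z\in[0,k]:\ln(1/g(z))>u\}$ has measure at most $k-|\D(u)|+\Delta_t$. On $[0,m]$ we have $-1\le\ln(1/g)\le\ln(nm)$, by Lemma~\ref{lem:feasible}(b) and the presence of the extra item. Jensen's inequality now gives
\begin{align*}
\sum_{r=1}^k\Big(1+\ln\frac1{y_{i^*,r}}\Big)
&\le\int_0^k\Big(1+\ln\frac1{g(z)}\Big)dz
\le\int_{-1}^{\ln(nm)}\big(k-|\D(u)|+\Delta_t\big)\,du\\
&\le\sum_{x\in\D}\Big(1+\ln\frac1{q_x}\Big)+L\Delta_t .
\end{align*}
The last step holds because $k-|\D(u)|$ counts the $x\in\D$ with $\ln(1/q_x)>u$, and $\ln(1/q_x)\ge-1$.
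\end{proof}

The next lemma bounds the sampling error, however small the weights of the used entries are. It is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:sample}
For every $t>1$, $\ L\cdot\E[\Delta_t]\le9\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:feasible} and~\ref{lem:truth}, it remains to bound the regret. We follow $\Psi$ through the five steps of slot $t$.

\emph{Step 1.} For $t>1$ the expected increase is at most $1+9\Gamma\le10\Gamma$, by Lemmas~\ref{lem:sort} and~\ref{lem:sample}.

\emph{Step 2.} A job or dummy with $y_j>1$ lowers $Q$ by $y_j-1$. It has at most one entry in $U$, whose term rises by $\ln y_j\le y_j-1$. So $\Psi$ does not increase.

\emph{Step 3.} Only $Q$ changes, by at most $\sum_j(Z_j-q_j)$. The expectation of this is at most $\beta N=\Gamma$.

\emph{Step 4.} The sum over $U$ falls by $\eta W_t(\alg_{i^*})$. The only entries with positive mass and positive value belong to jobs that $\sas$ is running. By Lemma~\ref{lem:feasible}(b) and the bound $e^{\eta v}-1\le\eta ve^\eta$, the mass $Q$ rises by at most $\eta e^{\eta\ell}W_t(\sas)$.

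\emph{Step 5.} If the factor is $e^{-\mu}$, then $0\le\mu\le3\eta$, and $\Psi$ changes by
\[
m\mu-m'(e^\mu-1)\le(m-m')\mu\le9\eta^2\ell m .
\]

After step 1 of slot $1$ we have $\Psi=m'+m\ln(nm/m')\le m(1+\ln n+3\eta\ell)$. At the end we have $\Psi\ge-\eta\ell m$. So $\Psi$ falls by at most $m(2+\ln n)$ overall. Summing the bounds above,
\[
\eta\,\opt-\eta e^{\eta\ell}\,\E[W(\sas)]\le m(2+\ln n)+11\Gamma T+9\eta^2\ell mT\le20\eta^2\ell mT,
\]
because $\eta^2\ell mT=m(2+\ln n)+\Gamma T$. Since $e^{\eta\ell}\le1+2\eta\ell$ and $W(\sas)\le mT$, the regret is at most $22\eta\ell mT$.

The analysis uses $N$ only as an upper bound on $m$ and on the number of listed jobs in a slot. It can therefore be replaced by $nm$.
\end{proof}

\section{The patient setting}
\label{sec:patient}

Following one of the $n$ mechanisms, chosen uniformly at random, gives expected welfare at least $\opt/n$. Once jobs can wait, this cannot be improved.

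\begin{theorem}\label{thm:patient}
For every $\epsilon\in(0,1]$ there are $c,C>0$ with the following property. Let $n,T\ge2$, $m\ge C\log T$ and $\min(\ell,T)\ge C\log^2T\log m$. Then there are $n$ posted-price FIFO mechanisms, and a distribution over instances with $d_j\le a_j+1$ and at most $nm$ arrivals per slot, such that $\E[\opt]\ge c\,mT$ and every non-clairvoyant algorithm $\onl$ satisfies
\[
\E[W(\onl)]\le\Big(\frac1n+\epsilon\Big)\E[\opt].
\]
\end{theorem}

For example, take two prices, $m=T$, and $\ell$ a large multiple of $\log^3T$. The regret is $\tilde O(mT^{3/4})$ for impatient jobs, and $\Omega(mT)$ if jobs can wait for one slot.

\subsection{Computing with FIFO}
\label{sec:compute}

Fix an integer $\omega$ and divide time into \emph{rounds} of $\omega$ slots. The $z$-th slot of a round is called \emph{node} $z$. A job released at node $z$ is \emph{directed to} node $z'$ if its length is $\omega+z'-z$, so that its machine becomes free at node $z'$ of the next round. In our instances, a job can start only in the round of its release, and it is then still running in the last slot of that round. Consequently:
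\begin{equation}\label{eq:budget}
\parbox{0.85\textwidth}{In each round, an algorithm starts at most $m$ jobs, and it chooses all of them before learning the length of any of them.}
\end{equation}

Now consider the machines of a fixed benchmark mechanism. Unless stated otherwise, jobs are impatient and can afford its price. So if $k$ machines are free at a node, they take the first $k$ jobs released there. We always release enough jobs for all the machines that can be at a node. The machines then never idle, and are free only where we direct them.

A \emph{group} is a set of machines of a predetermined size, with two nodes reserved for it, called \emph{rails} $0$ and $1$. The group \emph{holds} the bit $b$ if all its machines become free at rail $b$. A group that is sure to hold $0$ is \emph{blank}. Initially all machines form a blank group at node $1$.

By releasing suitably directed jobs at both rails, we can in one round keep a group in place, move it to other rails, split it, make it blank, or merge groups that hold the same bit. The jobs released do not depend on the bit. Groups that we do not mention are kept in place. The number of nodes $\omega$ that we need is linear in the number of groups.

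Let $M=(2g-1)h$ for positive integers $g$ and $h$. A \emph{block} is a sequence of $M$ consecutive jobs released at one node, each directed to one of two nodes $\nX$ and $\nY$, such that the number directed to $\nX$ is a multiple $sh$ of $h$. The \emph{bit} of the block is $s\bmod2$.

\begin{lemma}[Reading]\label{lem:read}
Suppose that $M$ machines start the jobs of a block with bit $y$, while another group of size $h$, the accumulator, holds $a$. Using impatient jobs that depend on neither $a$ nor the block, we can ensure that three rounds later a group of size $h$ holds $a\oplus y$ and the other $M$ machines are blank.
\end{lemma}
\begin{proof}
In the first round, direct rail $1$ of the accumulator to $\nX$ and rail $0$ to $\nY$. Then $\nX$ receives $sh$ machines and $\nY$ receives $(2g-s)h$, for some $s$ of parity $b=a\oplus y$.

In the second round, release at each of $\nX$ and $\nY$ a total of $2g$ runs of $h$ jobs. Direct the runs alternately to nodes $\nA$ and $\nB$, beginning with $\nA$. Then $\nA$ receives $(\lceil s/2\rceil+\lceil(2g-s)/2\rceil)h=(g+b)h$ machines, and $\nB$ receives $(g-b)h$.

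In the third round, direct the first $gh$ jobs at $\nA$ and the first $(g-1)h$ jobs at $\nB$ to the blank group. Direct the next $h$ jobs at $\nA$ to rail $1$ of the accumulator, and the next $h$ jobs at $\nB$ to rail $0$. The former run exactly when $b=1$, and the latter exactly when $b=0$.
\end{proof}

The next lemma is the only place where we use patience.

\begin{lemma}[Copying]\label{lem:copy}
Suppose that a group of size $G$ holds $b$, and a group of size $G'\le G$ is blank. Using jobs with $d_j\le a_j+1$ that do not depend on $b$, we can in two rounds form a group of size $G+G'$ that holds $b$.
\end{lemma}
\begin{proof}
Use one round to put rail $1$ of the first group at a node $z$, and the blank machines at node $z+1$. In the next round release:
\begin{itemize}[itemsep=0pt]
\item at $z$, first $G'$ jobs of length $\omega$ that can wait one slot, then $G-G'$ impatient jobs directed to $z$;
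\item at $z+1$, $G'$ impatient jobs directed to $z$;
\item at rail $0$ of the first group, $G$ impatient jobs directed to $z+1$.
\end{itemize}
If $b=1$, all the jobs at $z$ start at once, and the blank machines take the jobs released at $z+1$. All $G+G'$ machines end at $z$. If $b=0$, the patient jobs wait. They are ahead of the new arrivals at $z+1$, so the blank machines take them. All $G+G'$ machines end at $z+1$.
\end{proof}

By repeated doubling and a final split, we can copy the bit of a single machine into a blank group of any size in $O(\log m)$ rounds.

\subsection{Hiding bits in job lengths}
\label{sec:hide}

Fix distributions $\nu_0$ and $\nu_1$ over blocks with bit $0$ and bit $1$, respectively. In a \emph{reading step} we release $D$ blocks in one round. Given their bits $y_1,\dots,y_D$, block $r$ is drawn independently from $\nu_{y_r}$. The mechanism runs one of the blocks, and Lemma~\ref{lem:read} adds its bit to the accumulator.

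A \emph{transmission} of a bit $b$ under a \emph{key} $\kappa\in[D]^w$ consists of $w$ reading steps. The bits $y_{u,r}$, for $u\in[w]$ and $r\in[D]$, are drawn afresh and uniformly, subject to
\begin{equation}\label{eq:share}
y_{1,\kappa_1}\oplus\dots\oplus y_{w,\kappa_w}=b .
\end{equation}
This is additive secret sharing. A mechanism that begins with a blank accumulator, and runs block $\kappa_u$ in step $u$, ends up holding $b$. In the \emph{null experiment} we drop the constraint~\eqref{eq:share} and change nothing else. We write $\Pr_0$ and $\E_0$ for this experiment.

We now describe what an algorithm learns. As we work with a distribution over instances, we may fix its coins. Suppose that it starts the set $S$ of positions in a block with bit $y$. By~\eqref{eq:budget}, the lengths that it sees are a draw from the marginal $\nu^S_y$. Let $\tau(S)$ be the total variation distance between $\nu_0^S$ and $\nu_1^S$. There are distributions $\rho^S,\rho^S_0,\rho^S_1$ such that
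\[
\nu_y^S=(1-\tau(S))\,\rho^S+\tau(S)\,\rho_y^S\qquad\text{for }y\in\{0,1\}.
\]
We may therefore generate the observation as follows. With probability $\tau(S)$, using a fresh coin, we call the block \emph{exposed} and draw from $\rho^S_y$. Otherwise we draw from $\rho^S$, which does not depend on $y$.

The \emph{record} consists of everything that the algorithm sees and does, together with the set of exposed blocks and their bits. It determines the algorithm's welfare. The \emph{secrets} are all the random choices that define the instance, apart from the bits $y_{u,r}$ of transmissions and the draws from $\nu_0$ and $\nu_1$. A transmission is \emph{broken} if all $w$ blocks $(u,\kappa_u)$ are exposed. Let $B$ be the event that some transmission is broken.

\begin{lemma}\label{lem:hide}
For every function $f$ of the record and the secrets, $\E[f\,\one_{\neg B}]=\E_0[f\,\one_{\neg B}]$. In particular, $\Pr[B]=\Pr_0[B]$.
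\end{lemma}
\begin{proof}
Fix the secrets and a record in which no transmission is broken. Given all the bits $y_{u,r}$, the probability of this record is zero if they disagree with it on an exposed block. Otherwise it is a number that depends on neither the bits nor the experiment. In each transmission, the exposed blocks omit at least one block of~\eqref{eq:share}. So the bits of these blocks are independent and uniform in both experiments, and the record has the same probability in both.
\end{proof}

\subsection{The hard instance}

\begin{proof}[Proof of Theorem~\ref{thm:patient}]
Let $K=\lceil18/\epsilon\rceil$, $\delta=2^{-K}$ and $w=2\lceil K+2\log_2T\rceil$. The prices are $p_i=i\delta/n$. Jobs have value $\delta$ unless stated otherwise.

We use $w$ \emph{key groups} of size $1$, an accumulator of size $h=1$, and a \emph{workspace} of size $M$, the largest odd integer not exceeding $m-w-1$. At most one machine is left over, and it is kept in place. Rail $0$ of the workspace is node $1$, and $\omega=O(w)$. For large $C$ we have $m/M\le1+\epsilon/2<2$.

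Let $\nu_y$ be uniform over the blocks with bit $y$. Then $\tau(S)=0$ unless $S$ is the whole block. Since $2M>m$, at most one block is exposed in each reading step.

\emph{Loading the keys.} Choose independent uniform strings $\kappa^1,\dots,\kappa^n\in\{0,1\}^w$. For $u=1,\dots,w$, perform a reading step with $n$ blocks, using the $u$-th key group as the accumulator. The blocks are released at the node of the blank workspace, in the order $1,\dots,n$. Block $i$ has bit $\kappa^i_u$, and its jobs have value $p_i$. Mechanism $\alg_i$ rejects the blocks before block $i$ and runs block $i$. So its key groups end up holding $\kappa^i$.

Now choose $i^*\in[n]$ uniformly and let $\kappa=\kappa^{i^*}$. From here on we follow only $\alg_{i^*}$. A transmission under $\kappa$ has two blocks per step, indexed by $0$ and $1$. In step $u$ we copy the bit of the $u$-th key group into the workspace, and release block $r$ at rail $r$ of the workspace. The mechanism then runs block $\kappa_u$, as required.

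\emph{Epochs.} The rest of the instance consists of epochs, each with up to $K$ \emph{stages}. Stage $k$ has a bit $b_k$, which is a fresh fair coin for $k<K$, while $b_K=1$. In stage $k$ we make the accumulator blank, transmit $b_k$, and copy the accumulator into the workspace. In the last round of the stage, we release $M$ impatient \emph{prizes} at rail $1$ of the workspace. Each has value $2^k\delta\le1$ per unit of time and runs until the end of the epoch. If $b_k=0$, the next stage begins. If $b_k=1$, we only keep the other groups in place for the rest of the epoch.

Thus $\alg_{i^*}$ takes exactly the last batch of prizes in each epoch, and its workspace begins the next epoch blank. Doubling prizes that stop at a random time are the usual hard input for online selection. Here the mechanism is told when they stop.

A stage takes $O(w\log m)$ rounds, so $K$ stages take $\Lambda=O(Kw^2\log m)$ slots. We give each epoch $2\Lambda$ slots, so prizes have lengths between $\Lambda$ and $2\Lambda$. We pad the loading phase to $\Lambda$ slots, and use $I=\lfloor T/(2\Lambda)\rfloor-1$ epochs. For large $C$ we have $2\Lambda\le\ell$ and $I\ge1$. All jobs finish by slot $2\Lambda(I+1)\le\min(T,4\Lambda I)$, and $T\le6\Lambda I$.

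\emph{The benchmark.} Let $\Pi$ be the sum, over epochs, of the total value of one prize of the last batch. The last stage $k^*$ of an epoch satisfies $\E[2^{k^*}]=K+1$. Hence
\begin{equation}\label{eq:opt}
\opt\ge M\Pi,\qquad \E[\Pi]\ge(K+1)\delta\Lambda I .
\end{equation}
In particular, $\E[\opt]\ge\delta mT/12$.

\emph{The algorithm.} Jobs other than prizes give it at most $4\delta m\Lambda I$. Let $V$ be its welfare from prizes. A machine takes at most one prize per epoch, and the last batch is the most valuable, so $V\le m\Pi$.

Let $\mathcal L$ be the event that more than $w/2$ of the loading blocks of $i^*$ are exposed. At most $w$ loading blocks are exposed in all, so at most one index has this property. The loading phase is independent of $i^*$, so $\Pr[\mathcal L]\le1/n$. Moreover $\mathcal L$ is independent of $\Pi$. By Lemma~\ref{lem:hide},
\begin{equation}\label{eq:split}
\E[V]\le\E[V\one_{\mathcal L}]+\E[V\one_{\neg B}]+mT\Pr[B\wedge\neg\mathcal L]
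\le\frac mn\E[\Pi]+\E_0[V]+mT\,{\Pr}_0[B\wedge\neg\mathcal L].
\end{equation}
For the last term we used that $\neg\mathcal L$ and $\neg B\wedge\neg\mathcal L$ each have the same probability in both experiments.

Consider the null experiment. Given the record and $i^*$, the bits of $\kappa$ that were not exposed during loading are independent and uniform. On $\neg\mathcal L$ there are at least $w/2$ of them. Given the record, each transmission is broken for at most one value of $\kappa$. So $\Pr_0[B\wedge\neg\mathcal L]\le T2^{-w/2}$, and the last term of~\eqref{eq:split} is at most $\delta m$.

Next fix a machine and an epoch. Let $\pi_k$ be the null probability that the machine takes a prize in stage $k$, given $b_1=\dots=b_{k-1}=0$. The record up to that decision does not depend on $b_k,\dots,b_{K-1}$. So $\pi_k$ is unchanged if we condition on $b_1=\dots=b_{K-1}=0$, and therefore $\sum_k\pi_k\le1$. The expected prize of the machine is at most $\sum_k2^{-(k-1)}\pi_k\cdot2^k\delta\cdot2\Lambda\le4\delta\Lambda$. Thus $\E_0[V]\le4\delta m\Lambda I$.

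Adding these bounds and using~\eqref{eq:opt},
\[
\E[W(\onl)]\le\frac mn\E[\Pi]+9\delta m\Lambda I
\le\Big(\frac1n+\frac9{K+1}\Big)\frac mM\,\E[\opt]\le\Big(\frac1n+\epsilon\Big)\E[\opt].\qedhere
\]
\end{proof}

\section{Lower bounds for impatient jobs}
\label{sec:lower}

We now show that Theorem~\ref{thm:upper} has the right dependence on $m$, $N$ and $T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, whenever $\ell,T\ge C$ and $64m\le N\le m^2$, there is a family of $n=2^{O(\log^2(mT))}$ price schedules against which every non-clairvoyant algorithm has regret
\[
\Omega\bigg(m\sqrt T+\frac{T\,m^{1/2}N^{1/4}}{\sqrt{\log(mT)}}\bigg)
\]
on impatient jobs. For constant $\ell$, this matches Theorem~\ref{thm:upper} within a factor $O(\log(mT))$.
\end{theorem}

Without Lemma~\ref{lem:copy}, the mechanism cannot amplify a bit. One transmission can still move about $\sqrt N$ of its machines in secret, so about $m/\sqrt N$ transmissions move half of them. Those machines then bet on a slightly biased coin.

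We describe the betting first. Jobs have value $1/2$ unless stated otherwise. Suppose that a group of size $G\ge m/2$, the \emph{pile}, holds a uniform bit $b$. A \emph{betting phase} has $R$ rounds. Given $b$, round $r$ has an independent sign $\sigma_r\in\{-1,1\}$ with mean $\gamma(2b-1)$, where $\gamma=1/(4\sqrt{2R})$. The jobs that keep rail $1$ of the pile in place have length $\omega$, and we give them value $1/2+\sigma_r/(2\omega)$.

All other values will lie in $[1/2-1/(mT),\,1/2]$. Each instance will end with a round that directs all machines to node $1$. So no job runs after some slot $T'\le T$, and until then the intended mechanism $\alg$ never idles. Let $F_r$ be the number of machines of $\onl$ that are free at the start of the betting slot of round $r$. Relative to a baseline of $1/2$ per machine per slot, each of them either takes a betting job and gains $\sigma_r/2$, or idles in that slot and gains $-1/2\le\sigma_r/2$. Summing over all betting rounds, with $b$ denoting the bit of the current phase,
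\begin{equation}\label{eq:bet}
W(\alg)\ge\frac{mT'}2-1+\frac12\sum_rGb\,\sigma_r,\qquad
W(\onl)\le\frac{mT'}2+\frac12\sum_rF_r\sigma_r .
\end{equation}

The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:bet}
Suppose that in a betting phase each $F_r$ depends only on the earlier signs of the phase, and on randomness independent of $b$ and of the signs of the phase. Then $\frac12\,\E\sum_{r=1}^R(Gb-F_r)\sigma_r\ge m\sqrt R/100$.
\end{lemma}

\begin{lemma}\label{lem:tv}
Let $M=(2g-1)h\ge12h$. Let $\nu_y$ be uniform over the blocks with exactly $sh$ jobs directed to $\nX$, where $s\in\{g-1,g\}$ has parity $y$. Then $\tau(S)\le\big(3h\sqrt{|S|}+4|S|\big)/M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lfloor N/m\rfloor$, so that $64\le D\le m$. Fix prices $p_1<\dots<p_D$ in $[1/2-1/(mT),\,1/2]$. We construct one family for each term and take their union.

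\emph{The first term.} Take the two schedules that post $p_1$ or $p_2$ in slot $1$, and $0$ afterwards. In slot $1$ release $m$ jobs of value $p_1$ directed to rail $0$ of the pile, followed by $m$ jobs of value $p_2$ directed to rail $1$. Choose $b$ uniformly. The schedule with price $p_{b+1}$ now has a pile of size $m$ that holds $b$. Run one betting phase with $R=\lfloor T/\omega\rfloor-2$, where $\omega=O(1)$. By~\eqref{eq:bet} and Lemma~\ref{lem:bet}, the regret is at least $m\sqrt R/100-1=\Omega(m\sqrt T)$.

\emph{The second term.} Let
\[
h=\big\lfloor\sqrt{mD}/48\big\rfloor,\qquad H=\lceil m/(2h)\rceil,\qquad w=\lceil\log_2(mT^2)\rceil,\qquad R=Hw,
\]
and let $M$ be the least odd multiple of $h$ that is at least $m/4$. Then $1\le h\le m/48$, so $M\ge12h$ and $M+Hh\le3m/4+3h\le m$. We use the block distributions of Lemma~\ref{lem:tv}.

Choose a uniform key $\kappa\in[D]^w$ once. An epoch begins by splitting the machines into a workspace of size $M$, a reserve of size $Hh$, and the remainder, all blank. We draw a fresh uniform bit $b$ and transmit it $H$ times under $\kappa$. Each transmission takes a new accumulator of size $h$ from the reserve, and afterwards merges it into the pile. The pile then has size $Hh\ge m/2$ and holds $b$. We run a betting phase of $R$ rounds, and finally direct all machines to node $1$. There are $O(1)$ groups at any time. So $\omega=O(1)$, all lengths are $O(1)$, and an epoch takes $O(R)$ slots. The instance consists of as many epochs as fit, say $I$.

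In each reading step, the $D$ blocks are released at the node of the workspace in the order $1,\dots,D$, and the jobs of block $r$ have value $p_r$. This makes $DM\le N$ arrivals. For each $\kappa'\in[D]^w$, the family contains the schedule that posts $p_{\kappa'_u}$ in the slot where the blocks of any $u$-th reading step arrive, and $0$ in all other slots. The schedule of $\kappa$ runs block $\kappa_u$, as required. The family has $D^w=2^{O(\log^2(mT))}$ members.

Suppose that the algorithm starts $k_r$ jobs of block $r$ in a reading step, so that $\sum_rk_r\le m$. By Lemma~\ref{lem:tv} and concavity, the expected fraction of exposed blocks, given the past, is at most
\[
\frac{3h\sqrt{m/D}+4m/D}{M}\le\frac{12h}{\sqrt{mD}}+\frac{16}D\le\frac12 .
\]
In the null experiment $\kappa$ is independent of the record. So the probability that a given transmission is broken is the expected product of these $w$ fractions, which is at most $2^{-w}$. Lemma~\ref{lem:hide} gives
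\[
\E[W(\onl)]\le\E_0[W(\onl)]+mT\cdot T2^{-w}\le\E_0[W(\onl)]+1 .
\]
In the null experiment every betting phase satisfies the hypothesis of Lemma~\ref{lem:bet}. The bits $b$ and the signs have the same law in both experiments. By~\eqref{eq:bet}, the regret is therefore at least $Im\sqrt R/100-2$.

Since $m\ge64$, $H\ge24$ and $w\ge6$, we have $m\sqrt R/100\ge4$. So if $I\ge1$, the regret is $\Omega(mT/\sqrt R)$. If $I=0$, then $T=O(R)$, and the first construction already gives $\Omega(m\sqrt T)=\Omega(mT/\sqrt R)$. Finally $R=O(m\log(mT)/\sqrt N)$, which yields the second term.
\end{proof}

\appendix

\section{Deferred proof for the upper bound}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Partition $\D$ into sets $\D_s$ according to the slot $s\in[t-\ell,t-1]$ in which an entry was created. These sets are determined by the instance, and $\sum_s|\D_s|\le m$. We may discard the dummies, since they have $c_x=1$. We have $\Delta_t\le\sum_s\Delta_{t,s}$, where
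\[
\Delta_{t,s}=\max_u\sum_{x\in\D_s\cap\D(u)}(1-c_x).
\]
Fix $s$ and condition on the coins of all earlier slots. This fixes the weights after step 2 of slot $s$, and the variables $Z_j$ of that slot are independent.

\emph{The order is fixed.} At the start of slot $t$, the weight of $x\in\D_s$ equals its weight after step 2 of slot $s$, times $e^{\eta v_x(t-s)}$, times the product of the normalization factors. That product is the same for all of $\D_s$. So the order of $\D_s$ by decreasing weight is already fixed, and every set $\D_s\cap\D(u)$ is a prefix of it. Distinct entries of $\D_s$ have distinct jobs. Let $Y$ be the largest sum of $1-Z_j/q_j$ over the jobs of a prefix, possibly empty. If slot $s$ never closes, then $\Delta_{t,s}\le Y$. In any case $\Delta_{t,s}\le|\D_s|$.

\emph{The prefix sums.} We claim that $\E[e^{\beta(1-Z_j/q_j)}]\le1$. If $q_j+\beta\ge1$, then $Z_j=1$, and the claim follows from $q_j\le1$. Otherwise, using $1-e^{-z}\ge z/(1+z)$ with $z=\beta/q_j$,
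\[
\E\big[e^{-\beta Z_j/q_j}\big]=1-(q_j+\beta)\big(1-e^{-\beta/q_j}\big)\le1-\beta\le e^{-\beta}.
\]
The products of the terms $e^{\beta(1-Z_j/q_j)}$ over prefixes therefore form a non-negative supermartingale that starts at $1$. Its maximal inequality gives $\Pr[Y\ge z]\le e^{-\beta z}$, so $\E[Y]\le1/\beta$.

\emph{The slot rarely closes.} If it closes, some prefix sum of $Z_j-q_j$, in arrival order, exceeds $\eta m'-1$. By~\eqref{eq:params}, the corresponding sum of $Z_j-\E[Z_j]$ exceeds $\eta m'-1-\Gamma\ge\eta m/2$. The total variance is at most $\sum_j(q_j+\beta)\le m'+1+\Gamma\le2m$. By Kolmogorov's inequality, the slot closes with probability at most $8/(\eta^2m)$.

Summing over $s$ gives $\E[\Delta_t]\le\ell/\beta+8/\eta^2$. Finally, $L\ell/\beta=\ell NL/\Gamma=\Gamma$, and $L/\eta^2\le\ell mL/\Gamma\le\Gamma$ because $m\le N$.
\end{proof}

\section{Deferred proofs for the lower bound}
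\label{app:lower}

Both proofs use Pinsker's inequality: the total variation distance between two distributions is at most $\sqrt{\mathrm{KL}/2}$, where $\mathrm{KL}$ is their relative entropy.

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
We have $\E[b\,\sigma_r]=\gamma/2$, so $\E[Gb\,\sigma_r]\ge m\gamma/4$. The relative entropy between the laws of one sign under $b=1$ and $b=0$ is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. The two laws of the earlier signs are therefore within total variation distance $\gamma\sqrt{2R}=1/4$. Given $b$, the sign $\sigma_r$ is independent of $F_r\in[0,m]$. Hence
\[
\E[F_r\sigma_r]=\frac\gamma2\big(\E[F_r\mid b=1]-\E[F_r\mid b=0]\big)\le\frac{m\gamma}8 .
\]
The quantity in the lemma is thus at least $m\gamma R/16=m\sqrt R/(64\sqrt2)\ge m\sqrt R/100$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
The bound is trivial if $|S|>M/4$. Otherwise reveal the positions in $S$ one at a time. Under either distribution, at least $(M-h)/2\ge11M/24$ jobs are directed to each of $\nX$ and $\nY$. So after any history, the probability that the next job is directed to $\nX$ lies in $[1/5,4/5]$. The probabilities $p$ and $p'$ under the two distributions differ by $h$ divided by the number of unrevealed positions, which is at most $4h/(3M)$. Each position thus contributes at most
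\[
\frac{(p-p')^2}{p'(1-p')}\le\frac{25}4\cdot\frac{16h^2}{9M^2}\le\frac{12h^2}{M^2}
\]
to the relative entropy. By the chain rule, $\tau(S)\le h\sqrt{6|S|}/M\le3h\sqrt{|S|}/M$.
\end{proof}

\end{document}
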